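# Sharp risk bounds from uniform shattering, with and without unlabeled data

Claude

*Autonomous unpublished manuscript*

## Abstract

Fraser (2016) showed that a statistical model which γ-uniformly shatters $n\ge 2m$ sets forces a risk of at least a multiple of $\gamma^{m+1}$ on every learner with $m$ labeled examples. Under the same shattering hypothesis, we strengthen this bound and extend it to learners that also receive $u$ unlabeled examples. The new bound depends on a quantity that every shattering family possesses, the *spread* $K\in[1,2^n]$ of its marginals. It is of order $\gamma$, with no exponential decay, as long as $(m+u)\log_2(2K)\le n/2$.

We then prove optimality. For noiseless labels on the shattered sets and $\log K=o(n)$, we determine up to $o(1)$ the smallest minimax risk compatible with shattering. Noise is allowed if $m=o(n)$. For noiseless labels, fixed $\gamma<1$ and $K$, and sample sizes proportional to $n$, we also determine the exact exponential rate of this risk. Finally, we give upper and lower bounds in which shattering is replaced by the metric entropy of an arbitrary finite class.

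## 1 Introduction

In the PAC framework of Valiant (1984), the distribution of inputs is unrelated to the target. Semi-supervised learning (SSL) is usually motivated by the opposite belief: a first, unsupervised step should reveal something about the labels. The value of such a step has been studied since Castelli and Cover (1996). Niyogi (2013) gave a manifold example in which knowing the marginal makes learning possible. Darnstädt et al. (2013) and Golovnev et al. (2019) proved separations for particular concept classes, and Dughmi and Pour (2026) studied guarantees that can be certified from unlabeled data. Göpfert et al. (2019) stressed that a separation which assumes a known marginal need not survive when the unlabeled sample is finite.

Fraser (2016) isolated a general reason for single-step learning to be hard. Suppose a model realizes all $2^n$ labelings of $n$ sets, using marginals which share a common part of mass $\gamma$ divided equally among these sets. Theorem 1 of that paper then bounds the minimax risk from $m\le n/2$ examples below by a multiple of $\gamma^{m+1}$. This is informative when $1-\gamma=O(1/m)$, but it is exponentially small for fixed $\gamma<1$. The factor $\gamma^m$ is the probability that no example falls outside the common part, so in effect one such example is allowed to reveal the whole labeling.

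We determine how much these examples can really reveal. The answer depends on the spread $K$, which measures how far the marginals are from coinciding. Set

$$\lambda=\Big(1-\frac{\gamma}{n}\Big)^m,\qquad \rho=\frac{1-\gamma}{n}\big(m+(m+u)\log K\big). \tag{1}$$

Throughout, $\log=\log_2$ and $h$ is the binary entropy, with inverse $h^{-1}:[0,1]\to[0,\frac12]$. For noiseless labels and the 0-1 loss, we prove that every learner has worst-case risk at least

$$\gamma\,\lambda\,h^{-1}\big((1-\rho/\lambda)_+\big).$$

If $\log K=o(n)$, some model attains this value up to $o(1)$. For example, with $\gamma=\frac12$, $K=2$, $m=n/2$ and $u=0$, the earlier bound is of order $2^{-n/2}$, whereas the best possible bound tends to approximately $0.026$. The formula vanishes when $\rho\ge\lambda$. For fixed $\gamma<1$ and $K$ and linear sample sizes, we find the exact exponent in that range as well.

Our tools come from information theory. Bounding Bayes risk by mutual information or maximal leakage is standard (Xu and Raginsky, 2017; Esposito et al., 2023). The function $\lambda h^{-1}((1-\rho/\lambda)_+)$ is the distortion-rate function of fair bits with erased side information. It is known to remain achievable when only the decoder sees that information, the setting of Wyner and Ziv (1976); see Perron et al. (2006). Our exponent bound adapts the straight-line argument of Shannon et al. (1967). Our extremal models use coordinate projections on a product space, as do Dudley et al. (1994) and Golovnev et al. (2019). The contribution here is the solution, in the regimes just described, of the extremal problem behind Fraser's theorem. We prove all the coding statements that we use.

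**Outline.** Section 2 fixes the setting. Section 3 proves the lower bound and Section 4 its optimality. Section 5 replaces shattering by entropy, and Section 6 gives applications. The exponent is derived in Appendix A.

## 2 Statistical models and uniform shattering

Let $Y=\{0,1\}$. A *model* $\mathcal P$ is a set of distributions $p$ on $X\times Y$, with marginals $p_X$ and regression functions $f_p(x)=E_p(y|x)$. A learner receives $m$ examples from $p$ and $u$ examples from $p_X$, all independent. It may be randomized, and it outputs $f:X\to\mathbb R$, jointly measurable in $x$, the data and its coins. Given a loss $\ell\ge0$, the minimax risk is

$$R(m,u)=\inf_{\text{learners}}\ \sup_{p\in\mathcal P}\ E\int \ell(f(x),f_p(x))\,dp_X .$$

Single-step learning is the case $u=0$. We use Fraser's notion of shattering with the reference measure normalized to have mass one.

**Definition 1.** Let $\gamma\in(0,1]$ and $\alpha\in(0,\frac12]$. The model $\mathcal P$ *γ-uniformly α-shatters $n$ sets* if there are disjoint sets $S_1,\dots,S_n\subset X$, a probability measure $q$ with $q(S_i)=1/n$, and distributions $p^e\in\mathcal P$ for $e\in\{0,1\}^n$, such that

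$$p^e_X\ge\gamma q,\qquad (2e_i-1)\big(f_{p^e}(x)-\tfrac12\big)\ge\alpha\quad\text{for }x\in S_i .$$

The shattering is *noiseless* if $\alpha=\frac12$.

We assume $\ell(v,w)\ge b$ whenever $|w-\frac12|\ge\alpha$ and exactly one of $v,w$ exceeds $\frac12$. The *0-1 loss* is the indicator that exactly one of $v,w$ exceeds $\frac12$, and has $b=1$. The absolute and squared losses admit $b=\alpha$ and $b=\alpha^2$.

**Definition 2.** The family $(p^e)$ has *spread at most $K$*, where $K\ge1$, if there is a probability measure $\nu$ with

$$\gamma q\ \le\ p^e_X\ \le\ \gamma q+(1-\gamma)K\nu\qquad\text{for all }e. \tag{2}$$

This imposes no restriction on the model. Indeed, (2) always holds with $K=2^n$: for $\gamma<1$, let $\nu$ be the average of the measures $(p^e_X-\gamma q)/(1-\gamma)$. It holds with $K=1$ when the marginals coincide. For the least admissible $K$, the number $\log(\gamma+(1-\gamma)K)$ is the maximal leakage from $e$ to $x$ (Issa et al., 2020).

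### 2.1 Core and residual examples

Write $p^e=\gamma q^e+(1-\gamma)r^e$, where $q^e_X=q$, $r^e_X\le K\nu$, and both components have the conditionals of $p^e$. Each example can be generated by first choosing its *type*, which is *core* with probability $\gamma$ and *residual* otherwise, and then sampling the corresponding component.

Let $J$ and $J'$ count the labeled and unlabeled residual examples. Let $T\subset[n]=\{1,\dots,n\}$ index the sets which contain a labeled core example. Put

$$U=n-|T|,\qquad L=J\log(2K)+J'\log K .$$

The law of $(U,L)$ depends only on $n,m,u,\gamma,K$, and

$$EU=n\lambda,\qquad EL=n\rho,\qquad \operatorname{Var}U\le n,\qquad \operatorname{Var}L\le EL\cdot\log(2K). \tag{3}$$

The first variance bound holds because the events $i\notin T$ are pairwise negatively correlated. The second holds because $L$ is a sum of independent variables with values in $[0,\log(2K)]$.

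The law of a label is at most twice that of a fair coin. Consequently:

(D) *Given the types, the joint law of the residual examples is at most $2^L$ times a probability measure not depending on $e$. The joint law of all the examples is at most $2^mK^{J+J'}$ times such a measure.*

## 3 A lower bound without exponential loss

For $r,y\ge0$ and $x>0$ define

$$\delta(r)=h^{-1}((1-r)_+),\qquad \Phi(x,y)=x\,\delta(y/x),\qquad \Phi(0,y)=0 .$$

The function $\delta$ is continuous, convex and nonincreasing, with $\delta(0)=\frac12$ and $\delta(\frac12)>0.11$. Its perspective $\Phi$ is continuous and convex on $[0,\infty)^2$.

**Theorem 1.** *Suppose $\mathcal P$ γ-uniformly α-shatters $n$ sets with spread at most $K$. Let $m,u\ge0$ be arbitrary.*

*(a) If the shattering is noiseless, then*

$$R(m,u)\ \ge\ b\gamma\,E\,\Phi\Big(\frac Un,\frac Ln\Big)\ \ge\ b\gamma\max\Big\{\Phi(\lambda,\rho),\ \frac{\gamma^{m+u}}{2}\Big(1-\frac1n\Big)^m\Big\}.$$

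*(b) For every $\alpha$,*

$$R(m,u)\ \ge\ b\gamma\,E\,\delta\Big(\frac{m+(J+J')\log K}{n}\Big)\ \ge\ b\gamma\max\Big\{\delta\Big(\rho+\frac{\gamma m}{n}\Big),\ \gamma^{m+u}\delta\Big(\frac mn\Big)\Big\}.$$

For $u=0$ and $n\ge2m$, the second entries of the maxima give $b\gamma^{m+1}/4$ and $0.11\,b\gamma^{m+1}$ for every $K$. These are bounds of Fraser's form. The first entry in (b) gives

$$R(m,u)\ge 0.11\,b\gamma\qquad\text{whenever}\qquad (m+u)\log(2K)\le n/2 .$$

*Proof.* Draw $e$ uniformly and run a learner on $p^e$, obtaining $f$. Independently draw $x_i\sim q(\cdot\,|S_i)$ and set $\hat e_i=\mathbf 1[f(x_i)>\frac12]$. Since $p^e_X\ge\gamma q$, the average risk is at least

$$\frac{b\gamma}{n}\sum_{i=1}^n \Pr(\hat e_i\ne e_i). \tag{4}$$

If the law of $Z$ given $e$ is at most $A\mu$ for a fixed probability measure $\mu$, then $I(e;Z)\le E\,\mathrm{KL}(P_{Z|e}\|\mu)\le\log A$. We combine this with (D).

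For (a), condition on the types and on all core examples. The $U$ bits $e_i$ with $i\notin T$ remain independent and fair. The only other data are the residual examples, which carry at most $L$ bits about $e$. Suppose $U>0$. Let $\varepsilon_i$ be the conditional probability that $\hat e_i\ne e_i$, and let $\bar\varepsilon$ be its average over $i\notin T$. Data processing, Fano's inequality and concavity of $h$ give, under this conditioning,

$$L\ \ge\ I(e;\hat e)\ \ge\ U-\sum_{i\notin T}h(\varepsilon_i)\ \ge\ U\big(1-h(\bar\varepsilon)\big).$$

Hence $\sum_{i\notin T}\varepsilon_i\ge U\delta(L/U)$. Taking expectations in (4) proves the first inequality. Jensen's inequality gives the first entry of the maximum. For the second, keep only the event $J=J'=0$. It has probability $\gamma^{m+u}$, and given this event $L=0$ and $U$ has mean $n(1-1/n)^m$.

For (b), condition on the types alone. All $n$ bits remain fair, and the data carry at most $m+(J+J')\log K$ bits about them. The same computation gives the first inequality. The second follows as before, from Jensen's inequality and from the event $J=J'=0$. ∎

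## 4 Optimality

Let $V=V(n,m,u,\gamma,K)$ be the infimum of $R(m,u)$, for the 0-1 loss, over all models on all spaces which γ-uniformly and noiselessly shatter $n$ sets with spread at most $K$. Thus $V$ is the best lower bound that can be deduced from these hypotheses. Define $V_\alpha$ in the same way for α-shattering, so that $V_\alpha\le V$.

**Theorem 2.** *Let $n\to\infty$, and let $m,u,\gamma,K$ depend on $n$ in any way such that $\log K=o(n)$. Then*

$$V=\gamma\,\Phi(\lambda,\rho)+o(1).$$

*If also $m=o(n)$, then $V_\alpha=\gamma\,\delta(\rho)+o(1)$, uniformly in $\alpha$.*

When $\rho\ge\lambda$ this says only that $V$ is small. The next result says how small.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $K\ge1$. Let $n\to\infty$ with $m/n\to a$ and $u/n\to a'$, both finite. Put $W=E\min\{1,2^{U-L}\}$. Then*

$$2^{-O(\sqrt n)}\,W\le V\le W,\qquad \lim_{n\to\infty}\frac{\log V}{n}=\inf_{0<s\le1}\Lambda(s),$$

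*where*

$$\Lambda(s)=a'\log\Big(\gamma+\frac{1-\gamma}{K^s}\Big)+\max_{0\le x\le1}\Big\{h(x)+x\log(2^s-1)+a\log\Big(\gamma(1-x)+\frac{1-\gamma}{(2K)^s}\Big)\Big\}.$$

For $u=0$ we have $W\ge E2^{-L}=(\gamma+\frac{1-\gamma}{2K})^m$. So for every fixed $K$ and every $a>0$, the value $\gamma^{m+1}$ is too small by an exponential factor, even when $\rho>\lambda$.

We now prove Theorem 2. The proof of Theorem 3 uses the same models and is given in Appendix A.

### 4.1 Models whose marginals carry an index

Let $(q^\theta)_{\theta\in\Theta}$ be a finite family of distributions on $S\times Y$ with common marginal $q$. Let $w:\Theta\to[N]$ be any map. On $\Omega=\{0,1,*\}^N$, let $\nu$ be the product measure under which each coordinate equals $0$, $1$ or $*$ with probability $\frac1{2K}$, $\frac1{2K}$ or $1-\frac1K$ respectively.

Define $r^\theta$ by drawing $\omega$ from $\nu$ conditioned on $\omega_{w(\theta)}\ne*$, and giving it the label $\omega_{w(\theta)}$. Then $r^\theta_X\le K\nu$, so the distributions

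$$p^\theta=\gamma q^\theta+(1-\gamma)r^\theta\qquad\text{on }(S\sqcup\Omega)\times Y$$

satisfy (2). Call this model $\mathcal P_w$. In it, the learner can see the type of each example.

An index $v\in[N]$ *survives* if $\omega_v=y$ for every labeled residual example $(\omega,y)$ and $\omega_v\ne*$ for every unlabeled residual example $\omega$. The true index $w(\theta)$ always survives. Given the types and the core examples, any other index survives with probability $(2K)^{-J}K^{-J'}=2^{-L}$.

Suppose the learner forms a list $\mathcal L\subset[N]$ from the core examples and selects a surviving member $v$, or any index if there is none. A union bound gives

$$\Pr(v\ne w(\theta))\ \le\ \Pr(w(\theta)\notin\mathcal L)+E\min\{1,|\mathcal L|\,2^{-L}\}. \tag{5}$$

If $v=w(\theta)$, the prediction $\mathbf 1[\omega_v=1]$ is almost surely correct on $\Omega$.

For shattering we take $S=[n]$, $S_i=\{i\}$, $q$ uniform and $\Theta=\{0,1\}^n$, with $q^e$ giving the point $i$ the label $e_i$. It remains to choose $w$. The index must describe $e$ approximately, and the labels seen on $T$ must shorten the list, although $w$ cannot depend on $T$. Write $d$ for Hamming distance.

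**Lemma 1.** *Fix $0<D<D'<\frac12$. For large $n$ there are words $c^1,\dots,c^N\in\{0,1\}^n$, with $N=2^{n(1-h(D))+o(n)}$, such that:*

*(i) every $e\in\{0,1\}^n$ is within distance $Dn$ of some $c^v$;*

*(ii) for every $T\subset[n]$ and $z\in\{0,1\}^T$, the list $\mathcal L(T,z)=\{v: d(c^v|_T,z)\le D'|T|\}$ has at most $2N2^{-|T|(1-h(D'))}+2n$ members.*

*Proof.* A ball of radius $Dn$ occupies a fraction $\beta=2^{-n(1-h(D))-o(n)}$ of the cube. Choose $N=\lceil n/\beta\rceil$ independent uniform words. Then (i) fails with probability at most $2^n\exp(-n)$.

For fixed $(T,z)$, each word enters the list with probability at most $\pi=2^{-|T|(1-h(D'))}$. Therefore $E2^{|\mathcal L(T,z)|}\le(1+\pi)^N\le2^{2N\pi}$. By Markov's inequality, the bound in (ii) fails with probability at most $4^{-n}$. There are $3^n$ pairs $(T,z)$, so for large $n$ both properties hold with positive probability. ∎

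### 4.2 Proof of Theorem 2

Theorem 1(a) gives $V\ge\gamma\Phi(\lambda,\rho)$. For the reverse inequality we may pass to a subsequence on which $\lambda\to\lambda_0\in[0,1]$ and $\rho\to\rho_0\in[0,\infty]$. Then $\Phi(\lambda,\rho)\to\Phi(\lambda_0,\rho_0)$, with the conventions $\delta(\infty)=0$ and $\Phi(\cdot,\infty)=0$. By (3) and $\log K=o(n)$,

$$|T|/n\to1-\lambda_0,\qquad L/n\to\rho_0\qquad\text{in probability}. \tag{6}$$

If $\lambda_0=0$ or $\rho_0=0$, then $\Phi(\lambda_0,\rho_0)=\lambda_0/2$. In this case take $N=1$, copy the labels on $T$, and guess at random on $[n]\setminus T$. The risk is $\gamma\lambda/2$, as required.

Otherwise choose $D$ with $\delta(\rho_0/\lambda_0)<D<\frac12$, so that $\lambda_0(1-h(D))<\rho_0$. Choose $D'\in(D,\frac12)$ so close to $D$ that

$$\sigma:=1-h(D)-(1-\lambda_0)(1-h(D'))<\rho_0 .$$

Note that $\sigma>0$. Take the words of Lemma 1, choose $w(e)$ with $d(c^{w(e)},e)\le Dn$, and form $\mathcal P_w$. Let $B_e$ be the set of coordinates where $c^{w(e)}$ and $e$ differ.

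If $\lambda_0=1$, the learner uses the list $[N]$. If $\lambda_0<1$, it uses $\mathcal L(T,e|_T)$, which it can compute from the labeled core examples. In the latter case $|T\cap B_e|$ has mean at most $(1-\lambda)Dn$ and variance at most $n$. Chebyshev's inequality and (6) then show that $|T\cap B_e|\le D'|T|$ with probability $1-o(1)$, uniformly in $e$.

In both cases, then, the list contains $w(e)$ with probability $1-o(1)$. For each fixed $\eta>0$, Lemma 1 and (6) show that it has at most $2^{n(\sigma+\eta)}$ members with probability $1-o(1)$. Since $\sigma<\rho_0$, (5) and (6) give $\Pr(v\ne w(e))=o(1)$, uniformly in $e$.

The learner predicts the observed labels on $T$, the bits of $c^v$ on $[n]\setminus T$, and $\mathbf 1[\omega_v=1]$ on $\Omega$. When $v=w(e)$ it errs only on $B_e\setminus T$. Its risk is therefore at most

$$\frac\gamma n\,E|B_e\setminus T|+o(1)\ \le\ \gamma\lambda D+o(1)$$

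for every $e$. Letting $D\downarrow\delta(\rho_0/\lambda_0)$ proves the first claim.

If $m=o(n)$, then $\lambda\to1$, and Theorem 1(b) gives $\gamma\delta(\rho+\gamma m/n)\le V_\alpha\le V$. Both ends equal $\gamma\delta(\rho)+o(1)$, because $\delta$ is continuous and vanishes on $[1,\infty)$. ∎

**Remark.** For $\gamma<1$ and $K>1$, these upper bounds also hold for models in which the marginal determines the target. Replace $r^e$ by $(1-\eta)r^e+\eta\tilde r^e$, where $\tilde r^e$ is built as in Section 4.1 from an injective index, on a new disjoint space. The spread remains at most $K$ and the marginals become distinct. The risk increases by at most $(m+u+1)\eta$, and $\eta>0$ is arbitrary.

## 5 From shattering to metric entropy

Similar bounds hold when the model does not realize all labelings. Let $q$ be a probability measure on $S$, and let $F$ be any finite nonempty class of measurable functions $S\to[0,1]$. In this section $\ell$ is any loss with values in $[0,1]$ and $\ell(0,0)=\ell(1,1)=0$. Define the covering radius

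$$\epsilon_F(k)=\inf_{f_1,\dots,f_N:\ N\le2^k}\ \max_{g\in F}\ \min_{v}\int\ell(f_v,g)\,dq,$$

with $\epsilon_F(k)=\epsilon_F(0)$ for $k<0$.

Consider models, on spaces containing $S$, which include a family $(p^g)_{g\in F}$ satisfying (2) and $f_{p^g}=g$ on $S$. Let $V_F$ be the infimum of $R(m,u)$ over these models.

**Theorem 4.** *Let $0<\eta\le\frac12$ and put*

$$\bar L=(1-\gamma)\big(m+(m+u)\log K\big),\qquad \Delta=\sqrt{\frac{\bar L\log(2K)}{\eta}}+\log\frac{1+\ln|F|}{\eta}.$$

*Then*

$$\gamma\,\epsilon_F(\bar L+m+\Delta)-2\eta\ \le\ V_F\ \le\ \gamma\,\epsilon_F(\bar L-\Delta)+2\eta .$$

No constant factor is lost in the radius. When $m+\Delta=o(\bar L)$, both arguments of $\epsilon_F$ are $(1+o(1))\bar L$. The lower bound turns a learner into a cover, in the spirit of Benedek and Itai (1991) and Hopkins et al. (2022).

*Proof.* Let $t$ be the square root appearing in $\Delta$. As in (3), $EL=\bar L$, and Chebyshev's inequality gives $\Pr(|L-\bar L|>t)\le\eta$.

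Take a learner with worst-case risk $R$. Let $Z$ consist of the types, the examples and the learner's coins, and let $P_g$ be its law under $p^g$. Let $\mu$ be the law of $Z$ when core points are drawn from $q$, residual points are drawn from $\nu$, and all labels are fair coins. As in (D), $dP_g/d\mu\le2^{m+L}$.

Write $f_Z$ for the learner's output. The variable $\xi_g=\gamma\int\ell(f_Z,g)\,dq$ lies in $[0,1]$ and has $P_g$-mean at most $R$. Markov's inequality gives $P_g(\xi_g\le R+2\eta)\ge2\eta$. Intersecting with the event $L\le\bar L+t$, we obtain

$$\mu(\xi_g\le R+2\eta)\ \ge\ \tau:=\eta\,2^{-(m+\bar L+t)}.$$

Draw $N=\lfloor\tau^{-1}\ln|F|\rfloor+1\le2^{\bar L+m+\Delta}$ independent copies of $Z$ from $\mu$. Since $|F|\exp(-N\tau)<1$, with positive probability every $g$ has $\xi_g\le R+2\eta$ for at least one copy. The $N$ outputs then show that $\gamma\epsilon_F(\bar L+m+\Delta)\le R+2\eta$.

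For the upper bound, take $f_1,\dots,f_N$ with radius arbitrarily close to $\epsilon_F(\bar L-\Delta)$. Let $w(g)$ index a nearest function, and form $\mathcal P_w$. Select $v$ from the list $[N]$, and predict $f_v$ on $S$ and $\mathbf 1[\omega_v=1]$ on $\Omega$. If $N=1$ the index is always correct. Otherwise (5) bounds the probability of a wrong index by $\eta+N2^{-(\bar L-t)}\le2\eta$. ∎

## 6 Applications

### 6.1 The cost of the first step

Fix $\gamma\in(0,1)$ and $K>1$, and use the 0-1 loss. Suppose labels are scarce, $m=o(n)$, and put

$$u^*=\frac{n}{(1-\gamma)\log K}.$$

Consider any model which γ-uniformly α-shatters $n$ sets with spread at most $K$. If $u/u^*\to c<\infty$, Theorem 1(b) gives $R(m,u)\ge\gamma\delta(c)-o(1)$, and by Theorem 2 this curve cannot be raised. In particular, single-step learners have risk at least $\gamma/2-o(1)$, and no two-step learner has vanishing risk when $c<1$.

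For $c>1$, take $\mathcal P_w$ with $w$ bijective. A learner can identify $e$ from unlabeled data alone, except with probability $E\min\{1,2^{n-J'\log K}\}$. This is exponentially small in $n$ by Hoeffding's inequality. Thus the gap between one and two steps is attained with a finite first step, and $u^*$ is asymptotically the least unlabeled sample size at which the two-step risk can vanish.

### 6.2 Manifolds observed with noise

Suppose each marginal arises from a distribution on a submanifold of $[0,1]^k$ by adding independent uniform noise from $[-\tau,\tau]^k$. All marginals are then dominated by a single measure of mass $\Gamma=(1+\frac1{2\tau})^k$. For $\gamma<1$, (2) holds with $K=(\Gamma-\gamma)/(1-\gamma)$, and hence $(1-\gamma)\log K\le1+\log\Gamma$.

If such a model γ-uniformly α-shatters $n$ sets, Theorem 1(b) gives

$$R(m,u)\ge0.11\,b\gamma\qquad\text{whenever}\qquad m+u\le\frac{n}{4+2k\log(1+\frac1{2\tau})}.$$

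Nothing is assumed about how the manifolds depend on the labeling away from the common part.

## 7 Conclusion

Uniform shattering forces substantial risk until the examples outside the common part can describe the labels not yet observed. For noiseless labels we have found the resulting trade-off between labeled and unlabeled data exactly: its limiting value for subexponential spread, and its exponent for fixed $\gamma<1$, fixed spread and linear sample sizes.

Optimality here refers to the class of all models satisfying the hypotheses, and a particular model may be harder. We have not determined the exact value for noisy labels with $m$ proportional to $n$, or when $\log K$ is proportional to $n$. Theorem 1 remains valid in both cases.

## A The exponent in detail

### A.1 A bound on exact identification

**Lemma 2.** *Let $P_1,\dots,P_M$ and $\mu$ be probability measures with $P_e\le A\mu$ for all $e$. Let $k\ge1$ and $M\ge2kA$. If $e$ is uniform on $[M]$, every estimator of $e$ from $k$ independent draws from $P_e$ errs with probability at least*

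$$\frac{\min\{1,MA^{-k}\}}{8kA^2}.$$

*Proof.* Put $g_e=dP_e/d\mu\le A$ and $\kappa(e,e')=A^{-1}\int g_eg_{e'}\,d\mu\le1$. The densities of $l\ge1$ draws are at most $A^l$, so the minimum of two of them is at least their product divided by $A^l$. Hence, for $e\ne e'$, the error probabilities of an estimator under $e$ and under $e'$ sum to at least $\kappa(e,e')^l$.

Let $\pi$ be any prior. Then

$$\sum_{e,e'}\pi_e\pi_{e'}\kappa(e,e')=\frac1A\int\Big(\sum_e\pi_eg_e\Big)^2d\mu\ \ge\ \frac1A,$$

and the diagonal terms contribute at most $\max_e\pi_e$. By Jensen's inequality, the Bayes error from $l$ draws is at least

$$\frac12\sum_{e\ne e'}\pi_e\pi_{e'}\kappa(e,e')^l\ \ge\ \frac12\Big(\frac1A-\max_e\pi_e\Big)_+^l .$$

Apply this with $\pi$ the posterior after the first $j<k$ draws, and $l=k-j$. We have $E\max_e\pi_e=M^{-1}\int\max_e g_e^{\otimes j}\,d\mu^{\otimes j}\le A^j/M$. A second use of Jensen's inequality bounds the error below by

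$$\frac12\Big(\frac1A-\frac{A^j}{M}\Big)_+^{k-j}.$$

Choose the largest $j\in\{0,\dots,k-1\}$ with $A^{j+1}\le M/(2k)$. The last expression is then at least $\frac12A^{j-k}(1-\frac1{2k})^k\ge A^{j-k}/4$. If $j=k-1$, this equals $1/(4A)$. Otherwise $A^j>M/(2kA^2)$. The claim follows in both cases. ∎

### A.2 Comparing $V$ with $W$

For the upper bound, take $\mathcal P_w$ with $w$ bijective. The learner lists the $2^U$ words which agree with the labels on $T$, and predicts according to the selected word. Then (5) gives $V\le W$.

For the lower bound, take any admissible model and any learner. By (4), the average risk is at least $(\gamma/n)\Pr(\hat e\ne e)$. Condition on the types and the core examples, so that $e$ is uniform among $M=2^U$ words.

Let $k=\lceil\sqrt n\rceil$. Supply extra residual examples, which the learner may ignore, so as to form $k$ blocks, each with $\lceil J/k\rceil$ labeled and $\lceil J'/k\rceil$ unlabeled residual examples. Given $e$, the blocks are independent and identically distributed. Their laws are dominated as in Lemma 2, with

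$$A=(2K)^{\lceil J/k\rceil}K^{\lceil J'/k\rceil}\le A_0:=(2K)^{(m+u)/k+2},\qquad A^k\le2^L(2K)^{2k}.$$

Set $t=\lceil\log(2kA_0)\rceil=O(\sqrt n)$. Lemma 2 applies whenever $U\ge t$, so

$$\Pr(\hat e\ne e)\ \ge\ 2^{-O(\sqrt n)}\,E\big[\min\{1,2^{U-L}\}\,\mathbf 1[U\ge t]\big].$$

It remains to remove the indicator. Given the types, $L$ is fixed and the labeled core examples choose their sets independently and uniformly. They all avoid $S_1,\dots,S_t$ with probability at least $(1-t/n)^m=2^{-O(\sqrt n)}$, and then $U\ge t$.

Conditioning on this event makes $U$ stochastically larger. Indeed, once $i$ sets have been visited, the chance that the next example visits a new one falls from $1-i/n$ to $1-i/(n-t)$. Since $\min\{1,2^{U-L}\}$ is nondecreasing in $U$, the last expectation is at least $(1-t/n)^mW$. Thus $V\ge2^{-O(\sqrt n)}W$.

### A.3 The rate of $W$

We use the change of measure familiar from the Gärtner–Ellis theorem. Put $Z=(U-L)/n\le1$. For $s>0$, expand $2^{sU}=\sum_{B\subset[n]\setminus T}(2^s-1)^{|B|}$. Independence of the examples gives

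$$E2^{snZ}=\Big(\gamma+\frac{1-\gamma}{K^s}\Big)^u\sum_{j=0}^n\binom nj(2^s-1)^j\Big(\gamma\Big(1-\frac jn\Big)+\frac{1-\gamma}{(2K)^s}\Big)^m .$$

Since $\log\binom nj=nh(j/n)+O(\log n)$, we obtain $n^{-1}\log E2^{snZ}\to\Lambda(s)$ for every $s>0$. For $0<s\le1$ we have $\min\{1,2^{nZ}\}\le2^{snZ}$. Therefore $\limsup n^{-1}\log W\le\inf_{0<s\le1}\Lambda(s)$.

The expression maximized in $\Lambda(s)$ is strictly concave in $x$, so its maximizer is unique. Its derivative in $s$ is jointly continuous in $(s,x)$. By Danskin's theorem on differentiating a maximum, $\Lambda$ is differentiable on $(0,\infty)$. Also $\Lambda'\le1$, because $Z\le1$.

Tilt the law of $Z$ by the density $2^{snZ}/E2^{snZ}$. Under the tilted law, $n^{-1}\log E2^{rnZ}\to\Lambda(s+r)-\Lambda(s)$ for $|r|<s$. Chernoff's bound then gives $Z\to\Lambda'(s)$ in tilted probability. Undoing the tilt on arbitrarily small neighborhoods of this value yields

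$$\liminf\frac{\log W}{n}\ \ge\ \Lambda(s)-s\Lambda'(s)+\min\{0,\Lambda'(s)\}.$$

There are three cases.

- If $\Lambda'(1)\le0$, take $s=1$. The right side is $\Lambda(1)$.
- If $\Lambda'(s)=0$ for some $s\in(0,1)$, the right side is $\Lambda(s)$.
- Otherwise $0<\Lambda'\le1$ on $(0,1]$. The right side is then at least $\Lambda(s)-s$, and we let $s\downarrow0$.

In every case the lower limit is at least $\inf_{0<s\le1}\Lambda(s)$. Together with A.2, this proves Theorem 3. ∎
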